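# Discretization invariance of prior normalization for edge-preserving priors: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior normalization turns a Bayesian inverse problem with a heavy-tailed prior into one with a Gaussian prior, where the spectrum of a gradient matrix certifies a likelihood-informed subspace (LIS). The normalizing map is far from unique. We ask whether any choice keeps the certificate bounded under mesh refinement for edge-preserving priors such as the Cauchy difference prior, and we find a sharp threshold. For each $q<2$ we construct one exact multiscale map whose trace residual decays polynomially in the rank, uniformly over all meshes and all forward models that are Lipschitz in $L^q$. At $q=2$ every map fails, whatever its form and latent dimension: a bounded data-averaged certificate forces either an unbounded rank or a leading eigenvalue that grows like a power of the mesh dimension. As a consequence, no Lévy process with jumps can be realized on a Gaussian space with all its values in the Malliavin space $\mathbb D^{1,2}$.

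## 1. Introduction

An inverse problem seeks a parameter $u\in\mathbb R^d$ from data
$$y=G(u)+\eta,\qquad \eta\sim\mathcal N(0,I_m).$$
When $u$ discretizes a function with jumps, a standard prior $\pi^0$ gives heavy tails to the differences of neighbouring values. The main example is the Cauchy difference prior [12], which converges to a jump process as the mesh is refined.

Cui, Tong and Zahm [6] reduce the dimension of such problems by *prior normalization*. One writes $u=T(Z)$ with $Z$ standard Gaussian. The posterior $\phi^y$ of $Z$ then has density $g/\mathcal Z$ with respect to the Gaussian measure, where $g=\exp(-\frac12\|y-G\circ T\|^2)$ and $\mathcal Z=\mathbb E g$. For a matrix $U_r$ with $r$ orthonormal columns, replacing $g$ by $\mathbb E[g\mid U_r^TZ]$ gives an approximation $\widetilde\phi^y$. Its error is certified by [17, 6]
$$\mathrm D_{\rm KL}(\phi^y\|\widetilde\phi^y)\le\tfrac12\mathcal R(U_r,H),\qquad H=\int\nabla\log g\,\nabla\log g^T\,\mathrm d\phi^y,\tag{1}$$
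where $\mathcal R(U_r,H)=\operatorname{trace}H-\operatorname{trace}(U_r^THU_r)$.

The method scales only if the spectrum of $H$ is stable under refinement. Finiteness of $H$ is proved in [6, Proposition 4.1] at fixed $d$, and for Cauchy tails only when the gradient of the log-likelihood has bounded support. Numerical spectra in [6] suggest mesh invariance for the Cauchy difference prior. Later work sharpens the certificate for a given matrix [10, 11]. Gaussian representations of stable series priors appear in [5]. To our knowledge, it was not known whether some choice of $T$ gives an invariant certificate for a prior with jumps at random locations.

The closest lower bounds concern generative models. Salmona et al. [14] use Gaussian isoperimetry to bound the Lipschitz constant of a map onto a multimodal law. Tam et al. [16] bound Jacobian moments: two modes separated by a valley of width $\Delta$ and probability $p$ force $\mathbb E\|\nabla T\|^2\gtrsim\Delta^2/p$. We use this valley mechanism too, but one valley is not enough here. Informally, a jump moves a distance $h$ by passing through states with two nearby jumps. These have probability about $h$ and $L^2$ width about $\sqrt h$, so the bound is only a constant. Divergence comes from treating all scales and locations together.

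This article determines when an invariant normalization exists. First, Section 2 states the threshold. Then Section 3 proves the lower bound for arbitrary maps, including approximate ones. Section 4 constructs the map that works below the threshold and derives bounds for posterior approximation and MCMC.

## 2. Prior normalization

### 2.1 Difference priors

Let $d$ be a power of two. A *difference prior* is the law of $u_i=u_0+x_1+\dots+x_i$, $0\le i<d$, where the $x_i$ are i.i.d. and independent of $u_0$. We identify $u$ with the step function $u(t)=u_{\lfloor dt\rfloor}$ on $[0,1)$ and write $\|\cdot\|_q$ for the $L^q(0,1)$ norm.

**Assumption 2.1.** For a constant $K_0\ge1$,
$$\mathbb P(|u_0|\le K_0)\ge\tfrac12,\quad d\,\mathbb E\min(1,x_1^2)\le K_0,\quad d\,|\mathbb E x_1\mathbf 1_{|x_1|\le1}|\le K_0,\quad d\,\mathbb P(x_1>1/K_0)\ge1/K_0 .$$

Only the last condition asks for jumps. By the Lévy–Itô decomposition [15], the assumption holds uniformly in large $d$ for the grid values of any Lévy process that has positive jumps.

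**Example 2.2 (Stable difference priors).** Let $u_0$ and $d^{1/\alpha}x_1$ be standard symmetric $\alpha$-stable, with $0<\alpha<2$. Assumption 2.1 holds uniformly in $d$. The case $\alpha=1$ is the Cauchy difference prior of [6].

### 2.2 Transformations and forward models

Let $Z$ be standard Gaussian in $\mathbb R^N$, where $N\le\infty$. A *normalization* is a measurable map $T$ with $T(Z)\sim\pi^0$. As in [5], it need not be invertible.

A *link* is a bounded, Lipschitz, strictly increasing function $\kappa:\mathbb R\to\mathbb R$, which turns $u$ into a physical coefficient. We call $G$ *$L^q$-Lipschitz with constant $L$* if
$$\|G(u)-G(u')\|\le L\,\|\kappa(u)-\kappa(u')\|_q .$$

Write $\mathbb D^{1,p}$ for the Gaussian Sobolev spaces. We use three standard facts about them [3, Chapter 5]. The chain rule holds for Lipschitz functions. Gradients vanish almost surely on level sets. Finally, for $p>1$, a bounded function lies in $\mathbb D^{1,p}$ if it is locally absolutely continuous on almost every coordinate line and its gradient is in $L^p$.

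We call $T$ *admissible* if every $\kappa(u_i)$, with $u=T(Z)$, lies in $\mathbb D^{1,2}$. Besides $H=H(y)$ we use its average over the data [7],
$$\bar H=\mathbb E_yH(y)=\mathbb E\big[\nabla(G\circ T)^T\nabla(G\circ T)\big].$$
Since $xe^{-x/2}\le1$ for $x\ge0$, we have
$$H(y)\preceq\bar H/\mathcal Z .\tag{2}$$

**Example 2.3 (Elliptic problem).** Let $-(\kappa(u)w')'=\delta_{t_0}$ with $w(0)=w(1)=0$ and $\inf\kappa>0$. Then
$$w(t)=\frac{R(0,t\wedge t_0)\,R(t\vee t_0,1)}{R(0,1)},\qquad R(a,b)=\int_a^b\frac{\mathrm dt}{\kappa(u(t))}.$$
Finitely many values of $w$ therefore form an $L^1$-Lipschitz model. This is the elliptic example of [6], with a bounded link in place of the softplus.

**Example 2.4 (Deblurring).** Convolve $\kappa(u)$ with a kernel in $L^b$, $1<b\le2$, and observe any number of orthonormal coefficients. By Young's inequality this model is $L^q$-Lipschitz with $1/q=3/2-1/b$, so $q<2$.

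**Example 2.5 (Denoising).** The model $G(u)=d^{-1/2}(\kappa(u_i))_i$ observes $\kappa(u)$ in white noise. It is $L^2$-Lipschitz with constant 1, and
$$\bar H=\int_0^1\mathbb E\big[\nabla\kappa(u(t))\,\nabla\kappa(u(t))^T\big]\,\mathrm dt,\tag{3}$$
where gradients are taken in $z$. For a locally Lipschitz $T$, admissibility only says that this matrix has finite trace.

### 2.3 The threshold

**Theorem 2.6.** Let $\pi^0$ satisfy Assumption 2.1 and let $\kappa$ be a link. Let $T$ be any admissible map such that the law of $T(Z)$ is within total variation distance $\varepsilon\ge0$ of $\pi^0$. Put
$$\ell=\big\lfloor\min\{\log_2d,\ \tfrac12\log_2(1/\varepsilon)\}\big\rfloor$$
and assume $\ell\ge3$. Then the matrix (3) satisfies, for every $r\ge0$ and every $U_r$,
$$\mathcal R(U_r,\bar H)\ \ge\ c\,\log\frac{\ell}{(r+1)\log(\ell+\operatorname{trace}\bar H)}-C,\tag{4}$$
where $c,C>0$ depend only on $K_0$ and $\kappa$.

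For exact maps and large $d$, the case $r=0$ gives $\operatorname{trace}\bar H\ge c'\log\log d$. Moreover, any fixed bound on the residual forces
$$(r+1)\log(\log_2 d+\operatorname{trace}\bar H)\ge c''\log d .$$
If $r$ also stays bounded, the leading eigenvalue must grow like a power of $d$. The same holds for the improved certificate $\frac12\sum_{i>r}\log(1+\lambda_i(\bar H))$ of [10], since a bound on it also bounds the residual.

**Theorem 2.7.** Let $\frac12<\alpha<2$ and $1\le q<2$. There are $\gamma>0$ and a map $z\mapsto(u(t))_{t\text{ dyadic}}$ on $\mathbb R^{\mathbb N}$ whose restriction to each grid is an exact normalization of the $\alpha$-stable difference prior, with the following properties. Let $\kappa$ be a $C^1$ link with $\kappa'(x)=O(|x|^{-2})$. The normalizations are admissible, and there is $C=C(\alpha,q,\kappa)$ such that:

1. If $U_r$ selects the first $r$ coordinates, then for all $d$, $m$, $r\ge0$ and every $L^q$-Lipschitz model with constant $L$,
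$$\mathcal R(U_r,\bar H)\le CL^2(1+r)^{-\gamma}.$$
2. For each dyadic $t\in[0,1)$ and $r\ge0$ there is a set $S$ of at most $r$ coordinates with
$$\mathbb E\Big(\sum_{j\notin S}|\partial_j\kappa(u(t))|^2\Big)^{q/2}\le C(1+r)^{-\gamma}.$$

For these priors and links, the two theorems give an equivalence. **Normalizations with $\operatorname{trace}\bar H\le CL^2$ for all meshes and all $L^q$-Lipschitz models exist if and only if $q<2$.**

## 3. Lower bounds for arbitrary transformations

We rescale $\kappa$ to be 1-Lipschitz and set $v(t)=\kappa(u(t))$. Constants in this section depend only on $K_0$ and $\kappa$.

The proof builds disjointly supported test functions that locate a jump to accuracy $2^{-k}$. Isoperimetry bounds their total gradient below by $c\sqrt k$. The prior bounds it above by the $k$-th partial sum of one square-summable sequence.

### 3.1 Test functions that locate a jump

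For a closed interval $I$ with grid endpoints, let $\operatorname{osc}_I=\max_Iu-\min_Iu$. Under $\pi^0$, oscillations on intervals with disjoint interiors are independent.

**Lemma 3.1.** Under $\pi^0$, for $0<\delta\le1$,
$$\mathbb P(\operatorname{osc}_I\ge\delta)\le C|I|/\delta^2 .$$
The probability that $u$ takes three values on $I$ at mutual distances at least $\delta$ is at most $C|I|^2/\delta^4$.

*Proof.* Some increment in $I$ exceeds 1 in modulus with probability at most $K_0|I|$. By Doob's inequality, the maximal partial sum of the truncated increments has second moment at most $8K_0|I|+2K_0^2|I|^2$. Markov's inequality gives the first claim.

For the second, stop when the oscillation first reaches $\delta$. This happens no later than the second of the three times, so the rest of $I$ also has oscillation at least $\delta$. Apply the strong Markov property and the first claim. ∎

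Fix $\delta\in(0,1]$ with $\kappa(x+1/K_0)-\kappa(x)\ge7\delta$ for $|x|\le K_0+1$. Let $\rho=2^{-j_0}\le1/8$ be a small constant, chosen in Lemma 3.2. Take $j_0<k\le\ell-2$, so that $\varepsilon\le4^{-k}$. Let $\tau$ range over the closed dyadic intervals of length $2^{-k}$ in $[2\rho,3\rho]$.

For $j_0\le j\le k$, the points at distance between $2^{-j}$ and $2^{1-j}$ from $\tau$ form two intervals. Let $\Delta_j$ be the mean of $v$ on the right one minus its mean on the left one. For $j_0\le j<k$ put $e_j=\Delta_j-\Delta_{j+1}$.

Let $A_j$ be the set of points at distance between $2^{-j-1}$ and $2^{1-j}$ from $\tau$, and let $O_j$ be the sum of the oscillations on its two components. Then $|e_j|\le O_j$. The sets $\tau$, $A_j$ and $A_{j'}$ have disjoint interiors when $|j-j'|\ge2$.

Let $e_1^*\ge e_2^*\ge\cdots$ be the numbers $|e_j|$ in decreasing order, and let $\chi(x)=\min(1,\max(x,0))$. Define
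$$S_\tau=\max_nn^2e_n^*,\qquad M_\tau=4^k\int_\tau\int_\tau\chi\Big(\frac{v(t)-v(s)}{\delta}-1\Big)\mathrm ds\,\mathrm dt,$$
$$F_\tau=\min\big\{\chi(8M_\tau),\ \chi(\Delta_{j_0}/\delta-5),\ \chi(2-2S_\tau/\delta)\big\},\qquad \Psi_\tau=\big(F_\tau-\max_{\tau'\ne\tau}F_{\tau'}\big)_+ .$$
The $\Psi_\tau$ lie in $\mathbb D^{1,2}$ and take values in $[0,1]$. At most one of them is nonzero at any point. Since $\sum_j|e_j|\le2S_\tau$,
$$F_\tau>0\quad\Longrightarrow\quad\operatorname{osc}_\tau>\delta\ \text{ and }\ \Delta_k>3\delta.\tag{5}$$

**Lemma 3.2.** If $\rho$ is small enough and $k\ge C$, then $\mathbb E\Psi_\tau\le C2^{-k}$ and $\sum_\tau\mathbb E\Psi_\tau\ge c_1$, where $c_1=\rho/(16K_0)$.

*Proof.* The first bound follows from (5), Lemma 3.1 and $\varepsilon\le4^{-k}$.

For a grid point $i/d$ in the middle half of some $\tau$, let $E_i$ be the event that

- $|u_0|\le K_0$ and $x_i>1/K_0$;
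- the oscillations on $[0,(i-1)/d]$ and on $[i/d,5\rho]$ are below $\delta/2$;
- $O_j\le\delta/(2(j-j_0+1)^2)$ for all $j_0\le j<k$.

On $E_i$ the function $v$ jumps by at least $7\delta$ at $i/d$. Hence $M_\tau\ge3/16$ and $\Delta_{j_0}\ge6\delta$, while the last condition gives $S_\tau\le\delta/2$. So $F_\tau=1$. All other $F_{\tau'}$ vanish by (5), and $\Psi_\tau=1$.

Under $\pi^0$ the last two conditions are independent of $(u_0,x_i)$. By Lemma 3.1 they fail with probability at most $C\rho/\delta^2$, and we choose $\rho$ to make this at most $1/2$. Then $\pi^0(E_i)\ge1/(4K_0d)$. The $E_i$ are disjoint and there are at least $\rho d/2$ of them. Their union thus has probability at least $2c_1-\varepsilon\ge c_1$ under the law of $T(Z)$. ∎

### 3.2 Gradients of the test functions

**Lemma 3.3.** For each orthogonal projector $P$ there is a sequence $a_j\ge0$, independent of $k$, such that
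$$\sum_{j\ge0}a_j^2\le C\operatorname{trace}(P\bar H),\qquad\sum_\tau\mathbb E\|P\nabla\Psi_\tau\|\le C\sum_{j=0}^ka_j .$$

*Proof.* Let $\Gamma(z,t)=\|P\nabla v(t)\|$. Let $\Gamma^*$ be its decreasing rearrangement with respect to the product of the Gaussian and Lebesgue measures, so that $\int(\Gamma^*)^2=\operatorname{trace}(P\bar H)$. The integral of $\Gamma$ over a set of measure at most $\sigma$ is at most $\omega(\sigma)=\int_0^\sigma\Gamma^*$. By concavity, $\omega(C\sigma)\le C\omega(\sigma)$ for $C\ge1$. Set
$$b_j=2^j\omega(4^{-j}),\qquad a_j=\sum_{n\ge1}n^22^{-\lfloor n/4\rfloor}b_{j+\lfloor n/4\rfloor}\ \ge b_j .$$
If $\zeta_i$ is the $L^2$ norm of $\Gamma^*$ on $[4^{-i-1},4^{-i}]$, then Cauchy–Schwarz gives $b_j\le\sum_{i\ge0}2^{-i}\zeta_{j+i}$. Thus $\|a\|_{\ell^2}\le C\|b\|_{\ell^2}\le C\|\zeta\|_{\ell^2}$. This form of Hardy's inequality is the first claim.

Because the $\Psi_\tau$ have disjoint supports,
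$$\sum_\tau\|P\nabla\Psi_\tau\|\le2\max_\tau\|P\nabla F_\tau\|\quad\text{almost surely}.$$
Where $\nabla F_\tau\neq0$, we have $0<F_\tau<1$, and the gradient is that of a term attaining the minimum. We treat the three terms in turn.

*The term $\Delta_{j_0}$.* Its projected gradient is at most $C\int_0^1\Gamma\,\mathrm dt$, which contributes $Cb_0$.

*The term $M_\tau$.* Its projected gradient is at most $C2^k\int_\tau\Gamma\,\mathrm dt$. It vanishes unless two values of $v$ on $\tau$ differ by an amount in $(\delta,2\delta)$. By (5), the range of $v$ within distance $2^{1-k}$ of $\tau$ has diameter above $3\delta$. It therefore contains a third value at distance at least $\delta/2$ from both.

By Lemma 3.1, this happens for some $\tau$ with probability at most $C2^k4^{-k}+\varepsilon\le C2^{-k}$. Selecting the maximizing $\tau$, we integrate $\Gamma$ over a set of measure at most $C4^{-k}$. The contribution is at most $Cb_k$.

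*The term $S_\tau$.* Here $S_\tau=n^2|e_j|>\delta/2$ for some pair $(j,n)$ with $|e_j|=e_n^*$. The projected gradient is at most $Cn^22^j\int_{A_j}\Gamma\,\mathrm dt$. Moreover $\operatorname{osc}_\tau>\delta$, and $O_{j'}>\delta/(2n^2)$ for at least $n$ indices $j'$, including $j$. Let $B_{j,n}$ be the event that these conditions on the oscillations hold for some $\tau$.

If $n\ge4$, at least $n-3$ of the indices satisfy $|j'-j|\ge2$, and one of these has $j'\ge n-4$. Independence and Lemma 3.1 give
$$\pi^0(B_{j,n})\le 2^k\cdot C2^{-k}\cdot Cn^42^{-j}\cdot\sum_{j'\ge n-4}Cn^42^{-j'}\le C2^{-j}4^{-\lfloor n/4\rfloor}.$$
For $n\le3$ the same bound follows by omitting the last factor. Adding $\varepsilon\le4^{-k}$ only changes $C$, because $j,n\le k$. Since $|A_j|\le C2^{-j}$, the contribution is at most
$$C\sum_{j<k}\sum_nn^22^j\omega\big(4^{-j-\lfloor n/4\rfloor}\big)\le C\sum_{j<k}a_j .$$
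Adding the three contributions proves the second claim. ∎

### 3.3 Isoperimetry in the complement of the LIS

Let $\phi^0$ and $\Phi^0$ be the standard normal density and CDF, and let $\mathcal I=\phi^0\circ(\Phi^0)^{-1}$. Then $\mathcal I\le1$, $\mathcal I(0)=0$, and $\mathcal I(p)\ge cp\sqrt{\log(1/p)}$ for $p\le1/2$. Bobkov's inequality [2] implies, for $F\in\mathbb D^{1,2}$ with values in $[0,1]$,
$$\mathcal I(\mathbb EF)\le\mathbb E\,\mathcal I(F)+\mathbb E\|\nabla F\|.\tag{6}$$
We also use the Maurey–Pisier rotation bound [13]. If $Z'$ is an independent copy of $Z$ and $0\le\theta\le\pi/2$, then
$$\mathbb E|F(Z)-F(Z\cos\theta+Z'\sin\theta)|\le\theta\sqrt{2/\pi}\ \mathbb E\|\nabla F\|.\tag{7}$$

The next lemma says that a few directions cannot locate the jump unless the gradients are very large. Its smoothing step follows the semigroup approach of Ledoux [9].

**Lemma 3.4.** Let $\Pi=\sum_\tau\mathbb E\|\nabla\Psi_\tau\|$ and $P_\perp=I-U_rU_r^T$. If $k\ge C(r+1)\log(2+\Pi)$, then
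$$\sum_\tau\mathbb E\|P_\perp\nabla\Psi_\tau\|\ge c\sqrt k .$$

*Proof.* Let $\bar\Psi_\tau(w)=\mathbb E[\Psi_\tau\mid U_r^TZ=w]$. Then $\sum_\tau\bar\Psi_\tau\le1$ and $\sum_\tau\mathbb E\|\nabla\bar\Psi_\tau\|\le\Pi$. Put $\theta=c_1/(8(1+\Pi))$ and define $Qf(w)=\mathbb Ef(w\cos\theta+W\sin\theta)$, with $W\sim\mathcal N(0,I_r)$.

The kernel of $Q$ with respect to the Gaussian measure is at most $(\sin\theta)^{-r}e^{\|w\|^2/2}$. So on the ball $\|w\|^2\le8r/c_1$, Lemma 3.2 and the condition on $k$ give
$$Q\bar\Psi_\tau\le C2^{-k}(2/\theta)^re^{4r/c_1}\le\tfrac12\,2^{-k/2}.$$
On this ball, $\bar\Psi_\tau>2^{-k/2}$ implies $\bar\Psi_\tau\le2|\bar\Psi_\tau-Q\bar\Psi_\tau|$. The complement of the ball has probability at most $c_1/8$. By (7),
$$\sum_\tau\mathbb E\big[\bar\Psi_\tau\mathbf 1_{\bar\Psi_\tau>2^{-k/2}}\big]\le c_1/8+2\theta\Pi\le c_1/2 .$$
Hence values $\bar\Psi_\tau\le2^{-k/2}$ carry total mass at least $c_1/2$, and $\sum_\tau\mathbb E\,\mathcal I(\bar\Psi_\tau)\ge c\sqrt k$.

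Now apply (6) conditionally on $U_r^TZ$ and sum over $\tau$. Since $\sum_\tau\mathcal I(\Psi_\tau)\le1$, we obtain the lower bound $c\sqrt k-1$, which suffices for $k\ge C$. ∎

*Proof of Theorem 2.6.* Lemma 3.3 with $P=I$ gives
$$\Pi\le C\sqrt{(k+1)\operatorname{trace}\bar H}\le C(\ell+\operatorname{trace}\bar H).$$
Lemma 3.4 therefore applies for $k_0\le k\le k_1$, where
$$k_0=\lceil C(r+1)\log(\ell+\operatorname{trace}\bar H)\rceil,\qquad k_1=\ell-2 .$$
If $k_1\le k_0$, then (4) holds trivially for a large enough constant. Otherwise let $D=\log(k_1/k_0)$, and take the sequence $a$ of Lemma 3.3 for $P=P_\perp$. It satisfies
$$\sum_ja_j^2\le C\,\mathcal R(U_r,\bar H),\qquad\sum_{j\le k}a_j\ge c\sqrt k\quad(k_0\le k\le k_1).$$
Multiply the last inequality by $k^{-3/2}$, sum over $k$, and use Cauchy–Schwarz:
$$cD\le3\sum_{j\le k_1}\frac{a_j}{\sqrt{\max(j,k_0)}}\le3\sqrt{2+D}\,\Big(\sum_ja_j^2\Big)^{1/2}.$$
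Thus $\mathcal R(U_r,\bar H)\ge cD^2/(2+D)\ge c(D-2)$, which gives (4). ∎

### 3.4 Single observations, images and the continuum limit

The obstruction is present even with one observation, fixed data and no link in the model.

**Corollary 3.5.** Let $T$ be a locally Lipschitz exact normalization of a prior satisfying Assumption 2.1. Fix $y\in\mathbb R$, and let $H_t$ be the matrix in (1) for $G(u)=u(t)$. For large $d$,
$$\int_0^1\operatorname{trace}H_t\,\mathrm dt\ge c(K_0,y)\log\log d .$$

*Proof.* Take the link with $\kappa'(x)=|x-y|e^{-(x-y)^2/4}$. Since $\mathcal Z\le1$, we have $\operatorname{trace}H_t\ge\mathbb E\|\nabla\kappa(u(t))\|^2$. If the integral is finite, then $T$ is admissible and (4) applies with $r=0$. ∎

Theorem 2.6 also holds for denoising an $\alpha$-stable sheet [4] on a $d\times d$ grid. The rows in the upper half satisfy Assumption 2.1 uniformly, and $\bar H$ is the average of the row matrices. By Markov's inequality, one such row has trace and residual at most eight times those of $\bar H$. We apply (4) to that row.

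The next result concerns differentiation with respect to *Gaussian* noise. This differs from the Malliavin calculus on Lévy space studied, for example, in [8].

**Corollary 3.6.** Let $X$ be a Lévy process with nonzero Lévy measure, realized in any way as a function of a Gaussian sequence. For every link $\kappa$, the times $t$ with $\kappa(X_t)\notin\mathbb D^{1,2}$ form a dense $G_\delta$ set. In particular $X_t\notin\mathbb D^{1,2}$ at those times.

*Proof.* After a reflection we may assume that $X$ has positive jumps. The set $\{t:\mathbb E\|\nabla\kappa(X_t)\|^2\le n\}$ is closed, by stochastic continuity and weak compactness in $\mathbb D^{1,2}$. If it contained an interval, sampling $X$ on finer and finer grids there would contradict (4) with $r=0$. Baire's theorem concludes the proof. ∎

For $\kappa(X_t)$ the exponent 2 cannot be lowered. Theorem 2.7(2) with $r=0$ bounds $\kappa(u(t))$ in $\mathbb D^{1,q}$ at all dyadic times, for any chosen $q\in(1,2)$. The bound extends to all $t\in[0,1]$ by weak compactness.

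## 4. A multiscale transformation below the threshold

We split the stable process into compound Poisson components and generate each by repeated midpoint conditioning. Such bridge constructions go back to Lévy and are standard in simulation [1]. What we need are bounds on their derivatives.

### 4.1 Normalizing one compound Poisson block

For $A\ge2$, call a $C^1$ function $\nu$ on $(0,\infty)$ *$A$-regular* if
$$A^{-1}e^{-x}\le\nu(x)\le Ae^{-x},\qquad|x\nu'(x)|\le A(1+x)\nu(x).$$
Let $X$ be the compound Poisson process with Lévy density $\nu$. Its increment over time $h$ has law $e^{-\lambda h}(\delta_0+p_h(x)\mathrm dx)$, where $\lambda=\int\nu\le A$ and $p_h=\sum_{n\ge1}h^n\nu^{*n}/n!$.

Write $\nu^{*n}(x)=x^{n-1}\int\prod_i\nu(x\theta_i)\,\mathrm d\theta$, an integral over the simplex. This gives
$$\nu^{*n}(x)\le\nu(x)\frac{(A^3x)^{n-1}}{(n-1)!},\qquad|x(\nu^{*n})'(x)|\le2An(1+x)\nu^{*n}(x).$$
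Summing over $n$, with $\Lambda_h(x)=\exp(2\sqrt{A^3hx})$, we obtain
$$h\nu\le p_h\le h\nu\Lambda_h,\qquad|xp_h'|\le2A(1+x)\Lambda_hp_h .\tag{8}$$

Suppose an interval of length $2h$ has increment $J>0$. The fraction of $J$ in its left half has a law symmetric about $1/2$, with atoms at 0 and 1 and density
$$\psi(J,\theta)=J\,p_h(J\theta)\,p_h(J(1-\theta))/p_{2h}(J),\qquad0<\theta<1 .$$
Let $\Theta(J,z)$ be its quantile at $\Phi^0(z)$. Put $B(J,z)=J\Theta(J,z)$ and $B(0,z)=0$.

A *block* generates $X$ on a dyadic interval of length $h_0$, starting from zero. A *root coordinate* $z_0$ gives the total increment $J(z_0)$ through its quantile function. Each dyadic subinterval $I$ has a *bridge coordinate* $z_I$. Given the increment $J_I$, the left half of $I$ receives $B(J_I,z_I)$ and the right half receives the rest. By induction over the levels, this produces the exact law of $X$ at all dyadic times.

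**Lemma 4.1.** For $0<\beta\le1/2$ there are $K,C$, depending only on $\beta$, with the following property. If $\nu$ is $A$-regular and $h_0\le A^{-K}$, then for each dyadic $t$ in the block, $X(t)$ is locally Lipschitz in the coordinates, and
$$\mathbb E|\partial_{z_I}X(t)|^p\le CA^8|I|^{2-p-\beta}\,\mathbf 1_{t\in\operatorname{int}I}\qquad(1\le p\le2),\tag{9}$$
$$\mathbb E|\partial_{z_0}X(t)|^2\le CA^5h_0^{1/4}.\tag{10}$$
Moreover, where $J=J(z_0)>0$,
$$J'(z_0)\le C\sqrt{(1+J)\log(A/h_0)}\ \frac1{\nu(J)}\int_J^\infty\nu(x)e^{2\sqrt x}\,\mathrm dx .\tag{11}$$

The exponent in (9) explains the threshold. The coordinate $z_I$ acts at speed about $1/|I|$, but only when both halves of $I$ contain a jump, which has probability about $|I|^2$.

*Proof.* Set $b=4/\beta\ge8$ and $K=14b+1$. In particular $A^3h_0\le1$. Say that $I$ *splits* if both its halves have positive increments.

*One step.* Let $|I|=2h$ and $\Lambda=\Lambda_{2h}(J)$. By (8),
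$$\frac{Jh}{2A^3\Lambda}\le\psi\le\frac{JhA^3\Lambda^2}{2},\qquad|J\partial_J\psi|\le7A(1+J)\Lambda\psi .$$
When $I$ splits, $\Phi^0(z)-\frac12=\int_{1/2}^\Theta\psi(J,\theta)\,\mathrm d\theta$. Implicit differentiation gives
$$|\partial_zB|\le2A^3\Lambda/|I|,\qquad\max\{|\partial_JB|,|1-\partial_JB|\}\le W_I:=5A^7(1+J)\Lambda^4 .\tag{12}$$
In the interior of the two remaining regions, $\partial_zB=0$ and $\partial_JB\in\{0,1\}$. The boundaries between the regions are $C^1$ curves and are hit with probability zero. Since $B$ is continuous and $0\le B\le J$, it is locally Lipschitz on $[0,\infty)\times\mathbb R$. Each $X(t)$ is built from finitely many such maps and the root map, which is locally Lipschitz by (11), proved below.

*Propagation.* Let $I=I_0\supset I_1\supset\cdots$ be the finite chain of dyadic subintervals with $t$ in their interior. Let $D_i$ be the derivative, with respect to $J_{I_i}$, of the increment from the left end of $I_i$ to $t$. According to whether $I_{i+1}$ is the left or the right half of $I_i$,
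$$D_i=(\partial_JB)D_{i+1}\qquad\text{or}\qquad1-D_i=(1-\partial_JB)(1-D_{i+1}).$$
At the end of the chain $D_i=\partial_JB$. A half with zero increment receives the factor zero. So $\max\{1,|D_i|,|1-D_i|\}$ grows by at most $2W_{I_i}$ at a splitting interval, and does not grow at the others. With $Y=\prod_{I_i\text{ splits}}2W_{I_i}$, we get
$$|\partial_{z_I}X(t)|\le2A^3|I|^{-1}\,Y\,\mathbf 1_{I\text{ splits}} .\tag{13}$$
The derivative is zero if $t\notin\operatorname{int}I$.

*Moments of $Y$.* Let $n$ be the number of splitting intervals in the chain. Since $J_{I_i}\le J_I$ and $|I_i|=2^{-i}|I|$,
$$Y\le\big(10A^7(1+J_I)\big)^ne^{28\sqrt{J_I}} .$$
For each $i$ take the half of $I_i$ other than $I_{i+1}$, or either half at the end of the chain. These halves have disjoint interiors, and each split requires a jump in the corresponding half. Hence
$$\mathbb P(n\ge k)\le\sum_{1\le i_1<\dots<i_k}\ \prod_{l=1}^kA|I|2^{-i_l}\le4(A|I|)^k2^{-k^2/2}.$$
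Also $\mathbb Ee^{J_I/2}\le e^{A|I|}\le e$, and $A|I|\le A^{-14b}$. Applying Cauchy–Schwarz on each event $\{n=k\}$ gives
$$\mathbb EY^b\le C\sum_{k\ge0}\big(C(k+1)\big)^{bk}2^{-k^2/4}\le C .$$
Since $\mathbb P(I\text{ splits})\le(A|I|)^2$, Hölder's inequality yields $\mathbb E[Y^p\mathbf 1_{I\text{ splits}}]\le C(A|I|)^{2-\beta}$. With (13), this proves (9).

*The root.* Where $J>0$,
$$J'=\frac{\phi^0(z_0)}{e^{-\lambda h_0}p_{h_0}(J)},\qquad\Phi^0(-z_0)=e^{-\lambda h_0}\int_J^\infty p_{h_0}\ \ge\ \frac{h_0}{eA}e^{-J}.$$
The elementary bounds $\phi^0(z)\le(1+z_+)\Phi^0(-z)$ and $z_+^2\le-2\log\Phi^0(-z)$, together with (8), give (11). In particular $J'\le CA^2\sqrt{\log(A/h_0)}\,e^{3\sqrt J}$.

Finally $|\partial_{z_0}X(t)|\le J'Y\mathbf 1_{J>0}$, where $Y$ refers to the whole block and equals 1 at its endpoints. Hölder's inequality bounds the second moment by $CA^4\log(A/h_0)(Ah_0)^{1/2}$, which implies (10). ∎

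### 4.2 Assembling the stable prior

Let $\nu(x)=c_\alpha x^{-1-\alpha}$ be the stable Lévy density on $(0,\infty)$. We use *small scales* $s=n^{-1/\alpha}$ and *large scales* $s=2^n$, for $n\ge1$, and set
$$\rho_s(x)=\begin{cases}s^{-1}e^{-x/s},&s\text{ small},\\[2pt] s^{-1-\alpha}\big(1+\frac s{1+x}\big)^{3/2}e^{-x/s},&s\text{ large}.\end{cases}$$
The power-law factor slows down the root coordinate of a large jump while its size passes through values of order one.

**Lemma 4.2.** For $\frac12<\alpha<2$ we can write $\nu=\sum_s\nu_s$ with $c\rho_s\le\nu_s\le C\rho_s$. The rescaled density $x\mapsto s\nu_s(sx)$ is $A_s$-regular, with $A_s=C$ for small scales and $A_s=Cs^2$ for large scales.

The proof is in Appendix A.

*Proof of Theorem 2.7.* Both claims become stronger as $q$ increases, so assume $\max(1,\alpha)<q<2$. Put $\beta=(2-q)/(2q)$. Let $h_s$ be the largest power of two not exceeding $A_s^{-K}$. We take $K$ so large that Lemma 4.1 applies and
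$$s^2A_s^8h_s^{\beta/2}\le Cs^{-2}\quad\text{for all large scales}.\tag{14}$$

For each scale, cut $[-1,1]$ into blocks of length $h_s$. Generate them independently from the rescaled density, concatenate them, and multiply by $s$. Doing this twice gives independent processes $X_s^\pm$ with Lévy density $\nu_s$, started at time $-1$. Define
$$u(t)=\sum_s\big(X_s^+(t)-X_s^-(t)\big).$$
The terms are independent, and the characteristic functions of the partial sums converge to the stable ones. So the series converges almost surely at dyadic times, and its grid values on $[0,1)$ have the law of Example 2.2. Each coordinate affects only one term, in a locally Lipschitz way.

*Bridge coordinates.* If $j$ belongs to an interval $I$ at scale $s$, then on every grid $\partial_ju$ is supported in $I$. Hölder's inequality and (9) give
$$\mathbb E\|\partial_j\kappa(u)\|_q^2\le Cs^2A_s^8|I|^{1+\beta},\qquad\mathbb E|\partial_j\kappa(u(t))|^q\le Cs^qA_s^8|I|^\beta\,\mathbf 1_{t\in\operatorname{int}I}.\tag{15}$$
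Here we used $2/q-\beta=1+\beta$ and $2-q-\beta\ge\beta$.

*Root coordinates.* For a small scale, (10) gives $\mathbb E|\partial_j\kappa(u(t))|^2\le Cs^2$ for all $t$.

For a large scale, the derivative vanishes to the left of the block. Inside the block its second moment is at most $Cs^{-2}$, by (10) and (14). To the right of the block, write $u(t)=\pm\xi+V$, where $\xi=sJ$ is the block increment and $V$ is independent of $\xi$.

Since $\mathbb P(\xi=0)\ge1/e$, the law of $V$ is at most $e$ times the law of $u(t)$. For $t\in[0,1)$ it therefore has density at most $C(1+|x|)^{-1-\alpha}$. As $\kappa'(x)^2\le C(1+|x|)^{-4}$ and $\alpha<2$,
$$\mathbb E\,\kappa'(\pm x+V)^2\le C(1+x)^{-1-\alpha}\qquad(x>0).\tag{16}$$
Next,
$$\int_\xi^\infty\Big(1+\frac s{1+x}\Big)^{3/2}e^{-(x-\xi)/s+2\sqrt{(x-\xi)/s}}\,\mathrm dx\le C\Big(s+\frac{s^{3/2}}{\sqrt{1+\xi}}\Big)\le C(1+\xi)\Big(1+\frac s{1+\xi}\Big)^{3/2}.$$
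So (11) yields $\partial_j\xi\le C\sqrt{\log s}\,(1+\xi)e^{3\sqrt{\xi/s}}$. By (8), the density of $\xi$ on $(0,\infty)$ is at most $Ch_s\rho_s(x)e^{2\sqrt{x/s}}$. We also have $\rho_s(x)e^{8\sqrt{x/s}}\le Cs^{1/2-\alpha}(1+x)^{-3/2}$. Combining these bounds with (16),
$$\mathbb E|\partial_j\kappa(u(t))|^2\le Ch_ss^{1/2-\alpha}\log s\int_0^\infty(1+x)^{-1/2-\alpha}\,\mathrm dx\le Ch_ss^{1/2-\alpha}\log s .\tag{17}$$
The interior of the block contains at most a fraction $h_s$ of the grid points. Hence the last bound in (17) also holds for $\mathbb E\|\partial_j\kappa(u)\|_q^2$.

*Summation.* Let $\mu_j$ be the bounds just obtained for $\mathbb E\|\partial_j\kappa(u)\|_q^2$. They do not depend on $d$. Choose $\zeta<1$ so close to 1 that $\zeta>\alpha/q$ and $\zeta(1+\beta)\ge1+\beta/2$. There are $2/|I|$ dyadic intervals of each length $|I|$. Using (14), we find
$$\sum_j\mu_j^\zeta\le C\sum_{s\text{ small}}s^{2\zeta}+C\sum_{s\text{ large}}\Big(s^{-2\zeta}+h_s^{\zeta-1}\big(s^{1/2-\alpha}\log s\big)^\zeta\Big).$$
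The first sum converges because $2\zeta>\alpha$. Since $h_s\ge cs^{-2K}$ and $\alpha>1/2$, the second converges once $\zeta$ is close enough to 1.

Order the coordinates by decreasing $\mu_j$. Then $\mu_j\le Cj^{-1/\zeta}$, so $\sum_{j>r}\mu_j\le C(1+r)^{1-1/\zeta}$. Admissibility follows because all norms on $\mathbb R^d$ are equivalent. The first claim follows from $\bar H_{jj}\le L^2\mu_j$.

For the second claim fix $t$. Only one dyadic interval of each length has $t$ in its interior. By (14), (15) and $q\zeta>\alpha$, the sum of $(\mathbb E|\partial_j\kappa(u(t))|^q)^\zeta$ over bridge coordinates is bounded uniformly in $t$. By the root estimates, so is the sum of $(\mathbb E|\partial_j\kappa(u(t))|^2)^\zeta$ over root coordinates. Let $S$ contain the $\lfloor r/2\rfloor$ largest terms of each sum. Since $q\le2$, the left side of the second claim is at most
$$\sum_{\text{bridge }j\notin S}\mathbb E|\partial_j\kappa(u(t))|^q+\Big(\sum_{\text{root }j\notin S}\mathbb E|\partial_j\kappa(u(t))|^2\Big)^{q/2}.$$
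Both claims therefore hold with $\gamma=(1/\zeta-1)/2$. ∎

### 4.3 Posterior approximation and MCMC efficiency

**Corollary 4.3.** Use the normalization and link of Theorem 2.7.

1. For an $L^q$-Lipschitz model, the first $r$ coordinates give
$$\mathrm D_{\rm KL}(\phi^y\|\widetilde\phi^y)\le\tfrac12\mathcal R(U_r,H)\le CL^2\mathcal Z^{-1}(1+r)^{-\gamma}.$$
2. If $G$ is an $L$-Lipschitz function of $n$ point values $\kappa(u(t_1)),\dots,\kappa(u(t_n))$, then some set of at most $nr$ coordinates gives
$$\mathrm D_{\rm TV}(\phi^y,\widetilde\phi^y)\le\sqrt{\pi/8}\int\|P_\perp\nabla\log g\|\,\mathrm d\phi^y\le CnL\mathcal Z^{-1}(1+r)^{-\gamma/q}.$$

The constants do not depend on $d$ or on the points $t_i$.

For fixed data, $\mathcal Z$ is bounded below whenever $G$ is bounded uniformly in $d$, as in Example 2.3. The leading eigenvectors of $H$ do at least as well as the coordinates in part 1.

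By [6, Proposition 4.4], the pseudo-marginal sampler, run in the $z$ coordinates, loses at most $2\sqrt{\mathcal R(U_r,H)}$ in mean acceptance probability against the exact marginal sampler. This loss is now $O(r^{-\gamma/2})$ uniformly in the mesh. Part 2 shows that a first-moment certificate stays uniform over point observations, whereas by (3) and (4) second moments cannot.

*Proof.* The first part follows from (1), (2) and Theorem 2.7(1).

For the second, the distance equals $\mathbb E|g-\mathbb E[g\mid U_r^TZ]|/(2\mathcal Z)$. Applying (7) conditionally, with $\theta=\pi/2$, gives the first inequality. Moreover $\|P_\perp\nabla g\|\le L\sum_i\|P_\perp\nabla\kappa(u(t_i))\|$. Take the union of the sets in Theorem 2.7(2) and apply Jensen's inequality. ∎

## 5. Conclusion

For the Cauchy difference prior, and for stable priors with $\alpha>1/2$, a normalization that keeps the LIS certificate uniformly bounded over $L^q$-Lipschitz models exists exactly when $q<2$. Elliptic inversion with a uniformly bounded and positive coefficient lies below the threshold, as does deblurring. Denoising lies on it, and there every transformation fails, for every difference prior with jumps.

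The results have limits. The residual bound (4) concerns subspaces chosen before the data; for data-dependent subspaces we prove only that the average trace diverges. We do not claim that the rate $\log\log d$ is optimal. The map of Theorem 2.7 uses infinitely many Gaussian coordinates and is not invertible, and the theorem does not cover $\alpha\le1/2$ or unbounded links.

## Appendix A. Decomposition of the stable Lévy density

*Proof of Lemma 4.2.* We first show that
$$cx^{-1-\alpha}\le\sum_s\rho_s(x)\le\sum_s(1+x/s)\rho_s(x)\le Cx^{-1-\alpha}.\tag{18}$$
For $x\le1$, the lower bound comes from the small scales with $x^{-\alpha}\le n\le2x^{-\alpha}$, each of which contributes at least $c/x$. For $x>1$, it comes from the large scale in $[x,2x)$.

For the upper bound, at most $C\sigma^{-\alpha}$ small scales lie in $(\sigma/2,\sigma]$. The small scales and the large scales $s\le1+x$ therefore contribute at most
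$$C\sum_{\sigma\in2^{\mathbb Z}}\sigma^{-1-\alpha}e^{-x/(2\sigma)}\le Cx^{-1-\alpha}.$$
Since $\alpha>1/2$, the remaining scales contribute at most
$$C(1+x)^{-3/2}\sum_{s>1+x}s^{1/2-\alpha}\le C(1+x)^{-1-\alpha}.$$

Set $\nu_s=\rho_s\nu/\sum_{s'}\rho_{s'}$. From (18) and $|x\rho_s'|\le(3/2+x/s)\rho_s$ we obtain $c\rho_s\le\nu_s\le C\rho_s$ and $|x\nu_s'|\le C(1+x/s)\nu_s$. Finally, $s\rho_s(sx)e^x$ equals 1 for small scales, and lies between $s^{-2}$ and $Cs$ for large scales. This gives the stated values of $A_s$. ∎

## References

1. A. N. Avramidis and P. L'Ecuyer. Efficient Monte Carlo and quasi-Monte Carlo option pricing under the variance gamma model. *Management Science* 52, 2006.
2. S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25, 1997.
3. V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
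4. N. K. Chada, S. Lasanen and L. Roininen. Posterior convergence analysis of α-stable sheets. arXiv:1907.03086.
5. V. Chen, M. M. Dunlop, O. Papaspiliopoulos and A. M. Stuart. Dimension-robust MCMC in Bayesian inverse problems. arXiv:1803.03344.
6. T. Cui, X. Tong and O. Zahm. Prior normalization for certified likelihood-informed subspace detection of Bayesian inverse problems. arXiv:2202.00074.
7. T. Cui and O. Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems* 37, 2021.
8. E. Laukkarinen. Malliavin smoothness on the Lévy space with Hölder continuous or BV functionals. *Stochastic Processes and their Applications* 130, 2020.
9. M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118, 1994.
10. M. T. C. Li, T. Cui, F. Li, Y. Marzouk and O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036.
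11. M. T. C. Li, Y. Marzouk and O. Zahm. Principal feature detection via Φ-Sobolev inequalities. arXiv:2305.06172.
12. M. Markkanen, L. Roininen, J. M. J. Huttunen and S. Lasanen. Cauchy difference priors for edge-preserving Bayesian inversion. *Journal of Inverse and Ill-posed Problems* 27, 2019.
13. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, Springer, 1986.
14. A. Salmona, V. de Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.
15. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
16. E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.
17. O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation* 91, 2022.
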